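# A Short Proof of the Tight Guarantee for Static Pricing in Vehicle Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platform that prices trips among $N$ locations served by $C$ vehicles. Revenue rates are concave, travel times have general distributions with finite means, and the optimal dynamic policy is assumed to be ergodic and to keep the network strongly connected. In this setting, Elmachtoub and Shi (2026) found the exact worst-case ratio $\gamma_{C,N}$ of static to dynamic revenue and showed that $\gamma_{C,N}\ge \frac{C}{C+\min\{C-1,\sqrt{CN}\}}\ge\frac12$.

We give a simpler proof of their whole theorem, including tightness. It rests on one comparison: the reciprocal throughput of the underlying queueing network increases with the power sums of its loads. This yields the guarantee without solving an optimization problem. It also reduces the hard step in tightness to Descartes' rule of signs, so no convexity theorem for queueing networks is needed.

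## 1. Introduction

In bike, scooter, and car sharing, each trip earns a fare and also moves a vehicle. A price posted at one location therefore affects the later supply everywhere else. An optimal policy may react to the position of every idle vehicle and the progress of every trip, which makes it impractical to compute. It is natural to ask how much is lost by posting one fixed price per origin and destination.

With $C$ vehicles, $N$ locations, and instantaneous trips, Waserhole and Jost (2016) show that static prices retain a fraction $\frac{C}{C+N-1}$ of the optimum. Banerjee et al. (2022) and Benjaafar and Shen (2023) give guarantees that allow positive travel times. Elmachtoub and Shi (2026) determine the exact worst case $\gamma_{C,N}$, which always exceeds one half. They assume concave revenue rates and an optimal dynamic policy that is ergodic and induces a strongly connected network.

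Their proof reduces the problem to a ratio $Q$ of two normalizing constants, and then treats three questions about $Q$ by different methods. The guarantee comes from three derivative calculations and an exchange argument. Tightness comes from joint convexity of $Q$, deduced from a theorem in Chen and Yao (2001) through a limit of ever larger networks. The explicit bound on $\gamma_{C,N}$ comes from identities for binomial sums.

We prove the same result (Theorem 1), under the same assumptions, by writing the normalizing constants in terms of power sums of the loads. The ratio $Q$ is monotone in these sums (Lemma 3), and the worst-case loads maximize all of them at once. This gives the guarantee immediately. For tightness, the same lemma leaves an inequality for a polynomial in one variable, which follows by counting sign changes (Lemma 4). The only queueing results we use are the classical product forms and Little's law.

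### 1.1. Related Literature

The closest work is Elmachtoub and Shi (2026), which contains the only earlier proof of Theorem 1 that we know. Their static policy and their reduction by Jensen's inequality and Little's law extend the single-location analyses of Besbes et al. (2022) and Elmachtoub and Shi (2023). We keep that reduction, their use of log-concavity, the design of their tight example, and the quadratic inequality behind their explicit bound. All of these are reproved below. What is new is the route through Lemmas 3 and 4. We do not revisit their other results, such as the convex program for optimal static prices, which does use joint convexity. Sra (2026) proves that convexity for networks without travel by a sample-path argument.

Our tools are classical. Shanthikumar and Yao (1988) study throughput through log-concave sequences, and Yao (1985) shows that balancing loads improves it. The expansion of complete symmetric polynomials in power sums is in Macdonald (1995, Section I.2). Power sums are used to bound throughput by Srinivasan (1987) and to compare complete symmetric polynomials by Brazitikos and Pandis (2025). The convolution step in Lemma 3 and the sign counting in Lemma 4 are elementary instances of total positivity arguments (Karlin 1968).

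## 2. Model and Preliminaries

We use the model of Elmachtoub and Shi (2026). There are $C\ge1$ vehicles, locations $[N]=\{1,\dots,N\}$, and a set of trips $\mathcal A\subseteq[N]\times[N]$, with loops allowed. Requests for trip $(i,j)$ form a Poisson process of rate $\Lambda_{ij}>0$. A request is served if a vehicle is idle at $i$ and the customer's valuation exceeds the price, and is lost otherwise. A served trip takes a nonnegative random time with finite mean $\tau_{ij}$, after which the vehicle is idle at $j$. Arrivals, valuations, and travel times are independent, and the last two are identically distributed on each arc.

Valuations have a continuous positive density on an interval. Choosing a price is thus the same as choosing the rate $\lambda\in[0,\Lambda_{ij}]$ of customers who accept it. Write $p^{ij}(\lambda)$ for that price. The revenue rate $r^{ij}(\lambda)=\lambda p^{ij}(\lambda)$, extended continuously to $\lambda=0$, is assumed to be concave.

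Let $x_i$ count the vehicles idle at $i$, and $x_{ij}$ those traveling on $(i,j)$. The state $s$ consists of the count vector $x$ and the elapsed times of the current trips. A dynamic policy $\boldsymbol\lambda$ chooses rates $\lambda_s^{ij}$, and a static policy chooses rates that do not depend on $s$. With expectations taken in steady state, the availability, throughput, and revenue are

$$
\alpha_i(\boldsymbol\lambda)=\mathbb P(x_i\ge1),\qquad
v_{ij}(\boldsymbol\lambda)=\mathbb E\big[\mathbf 1\{x_i\ge1\}\lambda^{ij}_s\big],\qquad
\mathcal R(\boldsymbol\lambda)=\sum_{(i,j)\in\mathcal A}\mathbb E\big[\mathbf 1\{x_i\ge1\}\,r^{ij}(\lambda^{ij}_s)\big].
$$

The throughputs into and out of each location balance, and Little's law gives $\mathbb E[x_{ij}]=v_{ij}\tau_{ij}$.

Let $\boldsymbol\lambda^*$ be an optimal dynamic policy, $\mathcal R^*>0$ its revenue, and $\mathcal R^{\mathrm{sta}*}$ the optimal static revenue. As in the original theorem, we assume that $\boldsymbol\lambda^*$ is ergodic and that the arcs with $v_{ij}(\boldsymbol\lambda^*)>0$ form a strongly connected network on $[N]$. Let $\Omega_{C,N}$ be the family of all instances that meet the assumptions of this section.

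### 2.1. The Product Form and Its Generating Function

Take a static policy whose positive rates form a strongly connected network. Let $\omega\in(0,\infty)^N$ solve the traffic equations $\sum_j\omega_i\lambda^{ij}=\sum_k\omega_k\lambda^{ki}$ for $i\in[N]$. For any travel time distributions, the stationary probability of $x$ is proportional to the weight

$$
\prod_{i=1}^N\omega_i^{x_i}\prod_{(i,j)\in\mathcal A}\frac{(\omega_i\lambda^{ij}\tau_{ij})^{x_{ij}}}{x_{ij}!}
$$

(Baskett et al. 1975, Barbour 1976). Put $\rho=\sum_{(i,j)}\omega_i\lambda^{ij}\tau_{ij}$, and let $G_k$ be the total weight of the count vectors with $k$ vehicles. Summing over each coordinate separately gives

$$
G(z):=\sum_{k\ge0}G_kz^k=e^{\rho z}\prod_i\frac1{1-\omega_iz}=\exp\Big(\sum_{\ell\ge1}\frac{\sigma_\ell}{\ell}z^\ell\Big), \tag{1}
$$

where the *power sums* are

$$
\sigma_1=\rho+\sum_i\omega_i,\qquad \sigma_\ell=\sum_i\omega_i^\ell\quad(\ell\ge2).
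$$

We use (1) to define $G_k(\omega,\rho)$ for any *load* $(\omega,\rho)$, meaning a nonnegative vector $\omega$ of any finite length and a number $\rho\ge0$, not all zero. For $k\ge0$, $G_k$ is positive and homogeneous of degree $k$. Set $G_{-1}=0$ and

$$
Q(\omega,\rho):=\frac{G_C(\omega,\rho)}{G_{C-1}(\omega,\rho)}.
$$

Removing one vehicle from location $i$ shows that the count vectors with $x_i\ge1$ have total weight $\omega_iG_{C-1}$. Hence the static policy satisfies

$$
\alpha_i(\boldsymbol\lambda)=\frac{\omega_i}{Q(\omega,\rho)},\qquad
\mathcal R(\boldsymbol\lambda)=\frac{\sum_{(i,j)}\omega_i\,r^{ij}(\lambda^{ij})}{Q(\omega,\rho)}. \tag{2}
$$

## 3. The Performance of Static Pricing

Write $\alpha_i^*=\alpha_i(\boldsymbol\lambda^*)$, $v_{ij}^*=v_{ij}(\boldsymbol\lambda^*)$, and $\rho^*=\sum_{(i,j)}v^*_{ij}\tau_{ij}$. Strong connectivity gives $\alpha_i^*>0$. The static policy $\tilde{\boldsymbol\lambda}$ of Elmachtoub and Shi averages each optimal rate over the states in which the trip can be served:

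$$
\tilde\lambda^{ij}=v^*_{ij}/\alpha^*_i .
$$

**Lemma 1.** *We have $\mathcal R(\tilde{\boldsymbol\lambda})\ge \mathcal R^*/Q(\alpha^*,\rho^*)$ and $\rho^*+\sum_i\alpha^*_i\le C$.*

*Proof.* The throughputs $v_{ij}^*=\alpha_i^*\tilde\lambda^{ij}$ balance at each location, so $\omega=\alpha^*$ solves the traffic equations of $\tilde{\boldsymbol\lambda}$, with $\rho=\rho^*$. Jensen's inequality, conditional on $x_i\ge1$, and (2) give

$$
\mathcal R^*\le\sum_{(i,j)}\alpha_i^*\,r^{ij}(\tilde\lambda^{ij})=Q(\alpha^*,\rho^*)\,\mathcal R(\tilde{\boldsymbol\lambda}).
$$

Under $\boldsymbol\lambda^*$, the mean number of traveling vehicles is $\rho^*$, and the mean number idle at $i$ is at least $\alpha_i^*$. There are $C$ vehicles in all, which gives the second claim. ∎

From now on, $m=\min\{N,C\}$, and $0^0=1$.

**Theorem 1** (Elmachtoub and Shi 2026). *For $C,N\ge1$, let*

$$
\gamma_{C,N}=\frac{\sum_{k=0}^{C-1}\frac{(C-m)^k}{k!}\binom{m+C-k-2}{C-k-1}}{\sum_{k=0}^{C}\frac{(C-m)^k}{k!}\binom{m+C-k-1}{C-k}}.
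$$

*Over the instances described in Section 2,*

$$
\inf_{\Omega_{C,N}}\frac{\mathcal R^{\mathrm{sta}*}}{\mathcal R^*}
=\inf_{\Omega_{C,N}}\frac{\mathcal R(\tilde{\boldsymbol\lambda})}{\mathcal R^*}
=\gamma_{C,N}\ \ge\ \frac{C}{C+\min\{C-1,\sqrt{CN}\}}\ \ge\ \frac12 .
$$

**Comparison to the Prior Proof.** Lemma 3 below replaces the derivative calculations and the exchange argument in Lemmas 3 and 4 of Elmachtoub and Shi (2026). Lemma 4 below replaces their Lemma 8, together with the convexity theorem and the limit on which it rests. Their binomial identities give way to one more use of Lemma 3 and one differentiation of (1).

**Intuition on the Simpler Argument.** The coordinates of $(\alpha^*,\rho^*)$ compete for the same $C$ vehicles, so no feasible load is largest in every coordinate. This is why the original proof moves mass between coordinates. The power sums do not compete. Placing one vehicle at each of $m$ locations, with the rest in transit, maximizes all of them together.

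### 3.1. Proof of Theorem 1

We prove the two new lemmas here. Lemmas 2, 5, and 6 adapt known arguments and are proved in the appendix. The first is the familiar log-concavity of the normalizing constants.

**Lemma 2.** *For every load, $G_k/G_{k-1}$ is nonincreasing in $k\ge1$.*

**Lemma 3.** *If two loads satisfy $\sigma_\ell(\omega,\rho)\le\sigma_\ell(\omega',\rho')$ for all $\ell\ge1$, then $Q(\omega,\rho)\le Q(\omega',\rho')$.*

*Proof.* Let primes mark the quantities of the second load. By (1), its generating function is $D(z)G(z)$, where

$$
D(z)=\exp\Big(\sum_{\ell\ge1}\frac{\sigma'_\ell-\sigma_\ell}{\ell}z^\ell\Big)
$$

has nonnegative coefficients $D_k$. Lemma 2 gives $G_k\ge Q\,G_{k-1}$ for $0\le k\le C$, where $Q=Q(\omega,\rho)$. Therefore

$$
G'_C=\sum_{k=0}^CD_{C-k}G_k\ \ge\ Q\sum_{k=0}^CD_{C-k}G_{k-1}=Q\,G'_{C-1}.\qquad ∎
$$

Let $\hat\omega\in\{0,1\}^N$ have ones in its first $m$ coordinates and zeros elsewhere. Expanding $e^{tz}(1-z)^{-m}$ gives

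$$
G_k(\hat\omega,t)=\sum_{j=0}^kc_j\frac{t^{k-j}}{(k-j)!},\qquad c_j=\binom{m+j-1}{j}. \tag{3}
$$

In particular, $Q(\hat\omega,C-m)=1/\gamma_{C,N}$. The power sums of the load $(\hat\omega,C-m)$ are $C,m,m,\dots$. By Lemma 1 and $\alpha^*_i\le1$, those of $(\alpha^*,\rho^*)$ satisfy

$$
\sigma_1\le C,\qquad \sigma_\ell\le\sum_i\alpha_i^*\le\min\{N,C\}=m\quad(\ell\ge2).
$$

Lemmas 1 and 3 now give the guarantee:

$$
\frac{\mathcal R^{\mathrm{sta}*}}{\mathcal R^*}\ge\frac{\mathcal R(\tilde{\boldsymbol\lambda})}{\mathcal R^*}\ge\frac1{Q(\alpha^*,\rho^*)}\ge\frac1{Q(\hat\omega,C-m)}=\gamma_{C,N}. \tag{4}
$$

For tightness, we need a linear lower bound on $Q$ that is exact at $(\hat\omega,C-m)$. Write $\bar\omega=(\omega_1+\dots+\omega_m)/m$.

**Lemma 4.** *There are constants $a,b\ge0$ with $a+b(C-m)=1/\gamma_{C,N}$ such that $Q(\omega,\rho)\ge a\bar\omega+b\rho$ for all $\omega\in(0,\infty)^N$ and $\rho>0$.*

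*Proof.* Let $q(w,t)=Q(w\hat\omega,t)$. This function is homogeneous of degree one, and is nondecreasing in both arguments by Lemma 3. Jensen's inequality gives $\sum_i\omega_i^\ell\ge m\bar\omega^\ell$ for all $\ell\ge1$, so Lemma 3 also gives $Q(\omega,\rho)\ge q(\bar\omega,\rho)$. It remains to find $a,b$ such that $q(1,t)\ge a+bt$ for $t>0$.

If $m=C$, take $a=q(1,0)=1/\gamma_{C,N}$ and $b=0$. If $m<C$, let $a,b\ge0$ be the two partial derivatives of $q$ at $(1,C-m)$. Euler's identity gives $a+b(C-m)=q(1,C-m)=1/\gamma_{C,N}$, so $a+bt$ is the tangent to $q(1,t)$ at $t=C-m>0$. Thus the polynomial

$$
P(t)=G_C(\hat\omega,t)-(a+bt)\,G_{C-1}(\hat\omega,t)
$$

has a positive root of multiplicity at least two. We must show that $P\ge0$ on $(0,\infty)$, and may assume $P\not\equiv0$. By (3), with $c_{-1}=0$,

$$
P(t)=\sum_{j=0}^C\Big[1-a\frac{c_{j-1}}{c_j}-b(C-j)\Big]\frac{c_j\,t^{C-j}}{(C-j)!}.
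$$

The sequence $c_{j-1}/c_j$ is concave in $j\ge0$: it equals $j/(j+m-1)$ if $m\ge2$, and is $0,1,1,\dots$ if $m=1$. The bracket is therefore convex in $j$, and the indices at which it is negative are consecutive. So the coefficients of $P$ change sign at most twice, and exactly twice only in the pattern $+,-,+$.

Descartes' rule states that a nonzero real polynomial has no more positive roots, counted with multiplicity, than sign changes among its nonzero coefficients (Pólya and Szegő 1976, Part V). Hence the pattern is $+,-,+$, the root $C-m$ is exactly double, and there is no other positive root. Thus $P$ is positive for large $t$ and never changes sign on $(0,\infty)$. ∎

For example, $C=2$ and $N=1$ give $a=\frac78$, $b=\frac38$, and $P(t)=\frac18(t-1)^2$.

The next instance pays roughly $a/m$ per unit time for each of the first $m$ locations that holds a vehicle, and $b$ for each trip. It is the cycle of Elmachtoub and Shi, rescaled and smoothed so that a rate of zero earns nothing.

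**Lemma 5.** *For $0<\epsilon<1$, take the cycle $\mathcal A=\{(i,i+1):i\in[N]\}$, with indices modulo $N$. On each arc, let travel times be exponential with mean one, let $\Lambda_{i,i+1}=1/\epsilon$, and let*

$$
r^{i,i+1}(\lambda)=\Big(\frac{a\hat\omega_i}{m}+\epsilon\Big)(\epsilon\lambda)^\epsilon+b\lambda .
$$

*These instances belong to $\Omega_{C,N}$, and $\limsup_{\epsilon\to0}\mathcal R^{\mathrm{sta}*}/\mathcal R^*\le\gamma_{C,N}$.*

Together with (4), this shows that both infima in Theorem 1 equal $\gamma_{C,N}$. The last lemma supplies the remaining inequalities and finishes the proof.

**Lemma 6.** *We have $\gamma_{C,N}\ge\frac{C}{2C-1}>\frac12$ and $\gamma_{C,N}\ge\frac{C}{C+\sqrt{CN}}$.*

## Appendix. Omitted Proofs

**Proof of Lemma 2.** We build $G$ one factor at a time. If $\rho>0$, start from $e^{\rho z}$, whose consecutive coefficient ratios are $\rho/k$. Otherwise start from some $(1-\omega_iz)^{-1}$ with $\omega_i>0$, whose ratios are constant.

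Suppose that $g$ has positive coefficients with nonincreasing ratios, and let $h=g/(1-wz)$ with $w>0$. Then $h_k=wh_{k-1}+g_k$ and $h_{k-1}=\sum_{\ell=1}^kw^{\ell-1}g_{k-\ell}$, so

$$
\frac{h_k}{h_{k-1}}=w+\Big(\sum_{\ell=1}^kw^{\ell-1}\frac{g_{k-\ell}}{g_k}\Big)^{-1}.
$$

Each $g_{k-\ell}/g_k$ is a product of $\ell$ reciprocal ratios, so it is nondecreasing in $k$. The sum also gains terms as $k$ grows. Hence the ratios of $h$ are nonincreasing. ∎

**Proof of Lemma 5.** Write $r_i=r^{i,i+1}$ and $\lambda^i=\lambda^{i,i+1}$.

*Static policies.* All arcs of the cycle have the same throughput. If some $\lambda^i$ is zero, then $\alpha_j\lambda^j=0$ for every $j$, and the revenue is zero because $r_j(0)=0$. Otherwise (2) applies with $\omega_i=1/\lambda^i$ and $\rho=N$. Since $(\epsilon\lambda^i)^\epsilon\le1$, Lemma 4 gives

$$
\mathcal R(\boldsymbol\lambda)\le\sum_i\alpha_i\Big(\frac{a\hat\omega_i}m+b\lambda^i\Big)+N\epsilon=\frac{a\bar\omega+bN}{Q(\omega,N)}+N\epsilon\le1+N\epsilon .
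$$

*A dynamic policy.* At location $i$, use the rate $\epsilon$ if $i\le m$ and $x_i=1$, and the rate $1/\epsilon$ otherwise. The locations and arcs then form a closed cycle of exponential stations. In such a cycle, if station $u$ works at rate $\mu_u(n)>0$ when it holds $n$ vehicles, the stationary law is proportional to $\prod_u\prod_{n=1}^{x_u}\mu_u(n)^{-1}$ (Gordon and Newell 1967).

Here an arc contributes the factor $1/x_{i,i+1}!$, a location $i\le m$ contributes $\epsilon^{|x_i-1|-1}$, and any other location contributes $\epsilon^{x_i}$. So

$$
\mathbb P(x)\ \propto\ \frac{\epsilon^{\sum_i|x_i-\hat\omega_i|}}{\prod_ix_{i,i+1}!}.
$$

As $\epsilon\to0$, the vector of idle vehicles therefore equals $\hat\omega$ with probability tending to one. Thus $\alpha_i\to1$ for $i\le m$, and $\sum_iv_{i,i+1}=\sum_i\mathbb E[x_{i,i+1}]\to C-m$. All rates are at least $\epsilon$, so

$$
\mathcal R^*\ \ge\ \epsilon^{2\epsilon}\,\frac am\sum_{i\le m}\alpha_i+b\sum_iv_{i,i+1}\ \longrightarrow\ a+b(C-m)=\frac1{\gamma_{C,N}} .
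$$

This proves the bound on the ratio.

*Membership in $\Omega_{C,N}$.* Each $r_i$ is concave, and $r_i(\lambda)/\lambda$ is the price curve of a shifted Pareto distribution. It remains to check the standing assumptions on $\boldsymbol\lambda^*$.

For any policy in steady state, let $\pi_x$ be the probability of the count vector $x$. For $x_i\ge1$, let $f_{x,i}=\mathbb E[\lambda^i_s\mathbf 1\{\text{the counts are }x\}]$. Trips end at rate one whatever their age, so $(\pi,f)$ satisfies the linear balance equations of the count process. Together with $\pi\ge0$, $\sum_x\pi_x=1$, and $0\le f_{x,i}\le\pi_x/\epsilon$, these equations define a polytope.

By Jensen's inequality, the revenue is at most $\Phi=\sum_{x,i}\pi_xr_i(f_{x,i}/\pi_x)$, where terms with $\pi_x=0$ are zero. Conversely, at any point of the polytope, the policy with rates $f_{x,i}/\pi_x$ has stationary law $\pi$ and earns $\Phi$. Each term of $\Phi$ is continuous, concave, and nonnegative. So $\Phi$ has a maximizer, which gives an optimal policy.

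Suppose that $f_{x,i}=0<\pi_x$ at a maximizer. Move a fraction $\theta$ of the way toward the point given by the dynamic policy above, whose coordinates are all positive. The $(x,i)$ term gains at least a positive multiple of $\theta^\epsilon$, while the others lose at most $\theta\Phi$ in total by concavity. For small $\theta$, this contradicts optimality.

Hence every possible move out of the support of $\pi$ has positive rate. The support is closed under these moves, and they connect all count vectors. The optimal chain is therefore irreducible, and so ergodic, with positive throughput on every arc. ∎

**Proof of Lemma 6.** Write $\gamma=\gamma_{C,N}$. Consider the load with $C$ coordinates equal to one and $\rho=0$. All its power sums equal $C$, and its generating function is $(1-z)^{-C}$. Lemma 3 gives

$$
\frac1\gamma=Q(\hat\omega,C-m)\le\binom{2C-1}{C}\Big/\binom{2C-2}{C-1}=\frac{2C-1}{C}.
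$$

For the second bound, take the load $(\hat\omega,C-m)$ and differentiate (1) in $z$. The coefficient of $z^{C-1}$ gives Newton's identity

$$
C\,G_C=C\,G_{C-1}+m\sum_{\ell=2}^CG_{C-\ell}.
$$

By Lemma 2, $G_{C-\ell}\le\gamma^\ell G_C$, so $0\le C(1-\gamma)\le m\sum_{\ell=2}^C\gamma^\ell$. Multiplying by $1-\gamma$ gives $C(1-\gamma)^2\le m\gamma^2\le N\gamma^2$. Taking square roots yields $\gamma\ge C/(C+\sqrt{CN})$. ∎
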